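# Hidden from View, Forged All the Same: Near-Optimal Limits on Data Reuse in Memoryless Model Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryptographic model certification (CMC) lets a provider convince an auditor that a private model is accurate. Luck et al. showed that a provider who knows the audit set can pass with forged training data, and they restored soundness by drawing fresh data for every audit. One might hope to reuse a single sample instead, by hiding it behind obfuscation or secure computation and adding proofs of training and statistical tests.

We show that, in the worst case over distributions, this saves almost nothing over publishing the sample. We assume that the auditor keeps no state between sessions and that the provider supplies its own training data. For a class of VC dimension $d$, a small constant error threshold and tolerance $\delta$, a published sample of size $O(d/\delta^2)$ is safe. We prove that every scheme built from at most $c\alpha d^{1-\alpha}/\delta^2$ samples is broken by $d^{O(1/\alpha)}$ black-box trial audits, for every $\alpha\in(0,1]$. The bound is therefore tight up to $d^{o(1)}$ against polynomial-time forgers, and up to $\log d$ against quasi-polynomial-time forgers. It is unconditional and holds for every training algorithm and every test. Our main tool is an algorithm that, given a random string accepted by a black-box test, finds a distant accepted string, provided the test reveals little about each symbol given the others.

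## 1 Introduction

A certificate for a machine learning model should describe how the model behaves on the population. Luck, Franzese-McLaughlin, Masserova, Takahashi, Polychroniadou and Papernot [1] showed that zero-knowledge proofs about a known audit set do not achieve this. In their *data forging attacks*, the provider chooses its training data so that an honestly trained model is good on the audit set and bad elsewhere. Their remedy is to sample the audit set after the provider commits to the model, which consumes fresh labeled data in every audit.

They offer evidence that public audit data cannot be made safe, and they leave several questions open. Can stronger statistical tests stop forging? How does the attack depend on model capacity? What is gained by keeping the audit data cryptographically hidden?

These questions meet in the following design. A regulator collects one sample of loan applications and publishes an obfuscated program containing it. A lender gives the program a training set and a model. The program checks that the model came from a prescribed training algorithm, compares the training set with the hidden sample, and measures accuracy. Anyone can verify a certificate, and the regulator never collects data again.

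Known attacks do not rule this design out. The accuracy and fairness attacks of [1] read the audit points. Attacks on reusable holdouts [3, 4] need correct answers to many random queries, but our program may accept just one model, namely the one that honest training produces. In fact, a regulator who *knew* that model could publish its hash and be secure. The question is whether a similar effect can be obtained from too few samples to learn the model.

We show that it essentially cannot. Table 1 summarizes the results.

**Table 1.** Certifying error $t$ with tolerance $\delta\le 1/10$ for a class of VC dimension $d$. Here $t\in(0,1/4]$ and the failure probability are constants.

| Auditor's data | Samples | Outcome | Source |
|---|---|---|---|
| Fresh in each audit | $O(1/\delta^2)$ | sound | [1] |
| Published | $O(d/\delta^2)$ | sound | uniform convergence |
| Published, any tests | $\le cd/\delta^2$ | forged with no trial audits | Proposition 4 |
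| Hidden, any tests, memoryless | $\le c\alpha d^{1-\alpha}/\delta^2$ | forged with $d^{O(1/\alpha)}$ trials | Theorem 2 |
| Hidden, any tests, memoryless | $\le cd/(\delta^2\log d)$ | forged with $d^{O(\log d)}$ trials | Theorem 2 |

We make three contributions.

**(i)** We give a black-box algorithm that moves from a random accepted string to a distant accepted one. It assumes only that the test has low per-symbol leakage (Theorem 1).

**(ii)** We derive a nearly tight sample lower bound for memoryless certification of every hypothesis class (Theorem 2). A public key built from fewer samples cannot even reduce the fresh data needed per audit by more than a constant factor.

**(iii)** For training algorithms that interpolate, we construct distributions on which the attack turns zero error into 97% error, or a demographic parity gap of 0.01 into 0.97 (Theorem 3).

The results are asymptotic. The hard distributions are constructed for the proof, and the exponents in the running time are large.

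## 2 Threat Model: Memoryless Model Certification

Models are deterministic binary classifiers. The error of $h$ on a distribution $\mathcal D$ is $\ell_{\mathcal D}(h)=\Pr_{(u,y)\sim\mathcal D}[h(u)\ne y]$. All distributions have finite support. We fix a class $\mathcal H$, a threshold $t\ge0$ and a tolerance $\delta>0$.

**Definition 1 (Memoryless CMC scheme).** A scheme consists of three randomized algorithms.

- $\mathsf{Setup}$ maps $S_{\rm audit}\sim\mathcal D^n$ to a string $K$, the key, part of which is published. It need not be efficient.
- $\mathsf{Prove}$ receives the published part and a description of a distribution. It fixes a model $h$ and interacts with $\mathsf{Audit}$.
- $\mathsf{Audit}$ receives $K$, fresh coins and $n'$ fresh samples from $\mathcal D$. It announces a verdict and retains nothing from the session.

The scheme is *public* if all of $K$ is published. Otherwise it is *sealed*, and we require $n'=0$. It is *complete* if, whenever some model in $\mathcal H$ has error at most $t$ on $\mathcal D$, the session of $\mathsf{Prove}$ on $\mathcal D$ is accepted with probability at least $0.9$.

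Typically $\mathsf{Prove}$ draws a training set from the given distribution, trains $h$, commits to both and proves statements about them. The auditor may inspect anything it likes, including the whole training set. We require no privacy, and the scheme is free to reject accurate models that were trained in the wrong way.

A *rehearsal on* $\mathcal D'$ is a session in which $\mathsf{Prove}$ runs on $\mathcal D'$. In a sealed scheme this is a real session. In a public scheme the provider simulates it privately, drawing the auditor's fresh samples from $\mathcal D'$.

**Definition 2 (Forging game).**

1. Sample $S_{\rm audit}\sim\mathcal D^n$ and $K\gets\mathsf{Setup}(S_{\rm audit})$.
2. The forger receives $\mathcal D$ and the published part of $K$. It performs rehearsals and outputs a distribution $\mathcal D'$.
3. A real session takes place, with $\mathsf{Prove}$ running on $\mathcal D'$. The forger wins if the auditor accepts and $\ell_{\mathcal D}(h)>t+\delta$.

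The scheme is *$Q$-forgeable* if, for some $\mathcal D$, a forger using at most $Q$ operations wins with probability greater than $1/3$. A rehearsal, a model evaluation and an arithmetic operation each count as one operation.

If the honest parties are efficient and $Q$ is polynomial, the forger runs in polynomial time. It follows the protocol exactly and lies only about where its data comes from. Commitments and proofs of training therefore do not constrain it.

**What the model excludes.** We do not cover auditors who remember past sessions, for example to limit the number of attempts. Nor do we cover training records authenticated by a third party.

## 3 Background

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy. Let $\Omega=[q]^N$. For $x,z\in\Omega$, let $\mathrm{agr}(x,z)$ be the fraction of coordinates on which they agree. The string $x^{i\gets\sigma}$ is $x$ with coordinate $i$ set to $\sigma$, and $x_{-i}$ is $x$ with that coordinate deleted.

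**Definition 3 (Leakage).** Let $z$ be uniform on $\Omega$ and jointly distributed with $K$. The *leakage* of $K$ is
$$\kappa=\frac1N\sum_{i=1}^N I(z_i;K\mid z_{-i}).$$

The conditioning matters. A short cryptographic hash of $z$ has leakage close to $\ln q$, since it determines each symbol once the others are known. In contrast, every key computed from $n$ random coordinates of $z$ has leakage at most $(n/N)\ln q$, however it is encoded.

*Coin access* to a function $f:\Omega\to[0,1]$ means that a query $x$ returns an independent bit with mean $f(x)$.

## 4 Attacking Memoryless CMC

We will index populations by strings. The true population is $z$, and $f(x)$ is the probability that a rehearsal on population $x$ certifies a model that is good for $x$. An honest provider succeeds, so $f(z)$ is large. The forger needs a string $x$ far from $z$ for which $f(x)$ is still large.

### 4.1 The Resampling Attack

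A first attempt is to change one symbol at a time and keep the changes that pass. This walk comes with no guarantee, because the auditor may tolerate some changes and so lead it into a dead end.

Our walk looks ahead. A walk at level $j+1$ scores each candidate move by how well a walk at level $j$ would fare from there. The look-ahead distance and the weight given to the score both grow by a factor $R$ per level.

**Algorithm 1 (Multiscale resampling).** The parameters are $\gamma\in(0,1/2)$ and an integer $2\le R\le N$. Set
$$\tau=\lceil\ln(4/\gamma)\rceil,\qquad T=\tau N,\qquad \varepsilon=\frac{\gamma^3}{1024\tau^2},\qquad B_j=\varepsilon R^j,\qquad r_j=R^{j+1}.$$
Let $J$ be the largest integer with $R^J\le\varepsilon N$.

- $\mathsf{Finish}_0(x)$: return $x$.
- $\mathsf{Step}_j(x)$:
  1. Choose $i\in[N]$ uniformly.
  2. For each $\sigma\in[q]$, run $\mathsf{Finish}_j(x^{i\gets\sigma})$ independently $qN^6$ times. Query $f$ once at each result, and let $\hat G_\sigma$ be the average answer.
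  3. Choose $\sigma$ with probability proportional to $\exp(B_j\hat G_\sigma)$, and return $x^{i\gets\sigma}$.
- $\mathsf{Finish}_{j+1}(x)$:
  1. With probability $1/R$, set $s=0$. Otherwise draw $s$ from the geometric distribution on $\{0,1,\dots\}$ with mean $r_j$.
  2. Apply $\mathsf{Step}_j$ to $x$ a total of $s$ times, and return $\mathsf{Finish}_j$ of the result.
- $\mathsf{Forge}(z)$: apply $\mathsf{Step}_J$ to $z$ a total of $T$ times, and return $\mathsf{Finish}_J$ of the result.

**Theorem 1.** *For every $q\ge2$ and $\gamma\in(0,1/2)$ there is a constant $C_0$ with the following property. Let $N\ge C_0$ and $2\le R\le N$ be integers, and let $\Lambda=\ln N/\ln R$. Given $z$ and coin access to $f$, Algorithm 1 runs in expected time $N^{C_0\Lambda}$, and its output $x$ satisfies:*

*(a) For every $z$ and $f$, $\ \Pr[\mathrm{agr}(x,z)>1/q+\gamma]\le\gamma$.*

*(b) If $z$ is uniform and $f=f_K$ is determined by a key $K$ of leakage $\kappa$, then*
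$$\mathbb E f_K(x)\ \ge\ \mathbb E f_K(z)-\gamma-C_0R\Lambda\kappa .$$

So when $R\Lambda\kappa$ is small, $x$ is about as far from $z$ as an independent string, yet it is accepted about as often as $z$.

*Proof idea.* Each level approximates Glauber dynamics, under which the weighted score plus the entropy of the string given $K$ never decreases. Starting from $z$, this entropy can grow by at most $s\kappa$ in $s$ steps. Level $j$ therefore keeps its score for about $B_j/\kappa$ steps, which is long enough to serve as the look-ahead for level $j+1$. This gives (b).

For (a), the geometric look-ahead ensures that no string has a weighted score much above the soft maximum of its neighbors' scores. The errors from the different levels telescope. The whole trajectory is then within relative entropy $O(\varepsilon T)$ of an unguided walk, whereas staying near $z$ would cost $\Omega(N)$. The full proof is in Appendix B.

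### 4.2 Example Data Forging Attacks

**Attacking accuracy certification.** Write
$$n_0=(t+\delta)/\delta^2 .$$
Up to constants, this is the number of fresh samples needed to audit one fixed model.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $\mathcal H$ have VC dimension at least $d\ge C$, let $2t+5\delta\le1$, and let $\alpha\in(0,1]$. Every complete memoryless scheme, public or sealed, with*
$$n\le c\,\alpha\, d^{1-\alpha}\,n_0\qquad\text{and}\qquad n'\le c\,n_0$$
*is $d^{C/\alpha}$-forgeable.*

Constant $\alpha$ gives a polynomial-time forger. Taking $\alpha=1/\ln d$ shows that resisting $d^{C\ln d}$ operations requires
$$n=\Omega\!\left(\frac{d\,n_0}{\ln d}\right)\qquad\text{or}\qquad n'=\Omega(n_0).$$

The proof, in Appendix C, puts random noisy labels on a shattered set. Completeness is used only for these distributions. The feature distribution is the same for all of them, so unlimited unlabeled data does not help the auditor. The forger does not need to be told $\mathcal D$ either, since majority votes on $O(n_0d\ln d)$ samples of its own recover it with high probability.

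**Large gaps in accuracy and fairness.** Let $q=100$, and take the domain to be $([N]\times[q])\cup\{u_0\}$. The point $u_0$ forms one demographic group and the remaining points form the other. For $z\in[q]^N$ and $w\in\{0,1/2\}$, define $\mathcal E_z$ as follows.

- With probability $w$, output $(u_0,1)$.
- Otherwise choose $i\in[N]$ uniformly. With probability $0.99$ output $((i,z_i),1)$. With probability $0.01$ output $((i,\sigma),0)$ for a uniform $\sigma\neq z_i$.

A model with zero error on $\mathcal E_z$ approves $(i,\sigma)$ exactly when $\sigma=z_i$. For $w=1/2$, its demographic parity gap (the difference between the groups' approval rates) is $0.01$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for $N\ge C$ and $\alpha\in(0,1]$. Consider a memoryless scheme with $n\le c\alpha N^{1-\alpha}$ and $n'=0$. Suppose that for every $z$, the honest session on $\mathcal E_z$ certifies a model of zero error with probability at least $0.99$. Then for uniform $z$, a forger using $N^{C/\alpha}$ operations obtains, with probability at least $0.95$, a certified model that has*

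- *error at least $0.97$ on $\mathcal E_z$, if $w=0$;*
- *demographic parity gap at least $0.97$ on $\mathcal E_z$, if $w=1/2$.*

The learner used in [1], a decision tree grown until its leaves are pure, reaches zero error here. A training set of size $O(N\ln N)$ contains every support point with high probability.

### 4.3 Statistical Tests Do Not Help

Theorems 2 and 3 cover every test of the training data that preserves completeness, because such a test can be made part of $\mathsf{Audit}$. When the audit set is published in the clear, the standard idea of resampling from the posterior gives a sharper statement.

**Proposition 4.** *Under the assumptions of Theorem 2 on $\mathcal H,d,t,\delta$, consider a complete public scheme whose key contains $S_{\rm audit}$. If $n\le c\,d\,n_0$ and $n'\le c\,n_0$, then it is $O(n+d)$-forgeable without rehearsals. Over a random choice of the hard distribution, the audit set, key, training data and model have exactly the same joint law as for an honest provider.*

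We do not claim that the particular attack in [1] escapes every test. Our claim is that, in these sample regimes, no test stops all forgers.

## 5 Secure Certification: Nearly Matching Upper Bounds

Both alternatives left by Theorem 2 can be achieved by known methods. We record them for comparison.

**Proposition 5.** *Let $\mathcal H$ have VC dimension $d$ and let $2t+5\delta\le1$. Assume binding commitments and zero-knowledge arguments of knowledge for the relation below. There are public schemes with completeness and soundness errors at most $\beta$, apart from cryptographic error, that use either*

1. *$n=0$ and $n'=O(n_0\ln(2/\beta))$, or*
2. *$n'=0$ and $n=O\big(n_0\,(d\ln\frac{e}{t+\delta}+\ln\frac1\beta)\big)$.*

*Proof.* The provider commits to $h$ and proves that $h\in\mathcal H$ and that its empirical error $\hat\ell$ is at most $t+\delta/2$. In the first scheme, which is the protocol of [1], the sample is drawn after the commitment. In the second it is published in advance.

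Put $\nu=t+\delta$ and $\eta=\delta/(8\nu)$. Li, Long and Srinivasan [12] show that $O\big((d\ln(e/\nu)+\ln(1/\beta))/(\eta^2\nu)\big)$ samples ensure, with probability $1-\beta$, that
$$|\hat\ell-\ell|\le\eta(\hat\ell+\ell+\nu)\qquad\text{for all }h\in\mathcal H.$$
For a single committed model, Bernstein's inequality gives the same guarantee with $O(\ln(2/\beta)/(\eta^2\nu))$ samples.

If $\min(\hat\ell,\ell)\le\nu$, the inequality implies $|\hat\ell-\ell|\le3\eta\nu/(1-\eta)<\delta/2$. So models with $\ell\le t$ pass, and models that pass have $\ell\le t+\delta$. Cryptographic soundness follows from the template theorem of [1] in the first case, and directly from knowledge soundness in the second. ∎

## 6 Case Studies

**Obfuscated benchmarks.** The regulator of §1 runs a public scheme. The forger rehearses at home and submits a single model, so nobody sees a failed attempt. It uses only accept/reject answers, so even ideal obfuscation does not help.

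**Audit sets hidden by secure computation.** This option is raised in the conclusion of [1]. If sessions are handled independently, the result is a sealed scheme and Theorem 2 applies. Below its sample bound, the auditor must therefore keep state or otherwise restrict the number of sessions. The same holds for an enclave that the provider can reset.

**Neural networks.** For constant $t$, Theorem 2 and Proposition 5 identify the capacity that governs efficient forging as the VC dimension, up to a factor $d^{o(1)}$. For ReLU networks with $W$ weights and $L$ layers it is $O(WL\log W)$, and some architectures reach $\Omega(WL\log(W/L))$ [16]. A practical optimizer may be unable to use all of this capacity. In that case Theorem 2 holds with $d$ equal to the number of points on which the pipeline does certify the noisy labelings of Appendix C.

## 7 Conclusion and Future Work

In the worst case, a memoryless auditor without fresh data needs almost as many samples as it would take to train the model itself. Hiding the samples, prescribing the training algorithm and testing the training data do not change this.

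We have not closed the gap completely. It remains open whether a polynomial-time forger exists against every scheme with $n\le c\,d\,n_0$, and whether the factor $\ln d$ can be removed in quasi-polynomial time. It would also be useful to know which natural distributions admit a practical version of Algorithm 1.

## References

[1] C. Luck, O. Franzese-McLaughlin, E. Masserova, A. Takahashi, A. Polychroniadou, N. Papernot. Certified in theory, broken in practice: Assumption gaps in cryptographic model certification. arXiv:2607.21839.

[2] T. Cody. ZK-PAC auditing: Learning-theoretic guarantees for zero-knowledge model evaluation. arXiv:2612.47658.

[3] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.

[4] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.

[5] C. Dwork, M. Naor, S. Vadhan. The privacy of the analyst and the power of the state. FOCS 2012.

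[6] M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC 2013.

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

[8] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.

[9] S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS 2021.

[10] S. Mutreja, J. Shafer. PAC verification of statistical algorithms. COLT 2023.

[11] M. Ngo, M. P. Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528.

[12] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS 62(3), 2001.

[13] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. FOCS 2024.

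[14] E. Todorov. Linearly-solvable Markov decision problems. NeurIPS 2006.

[15] H. Zhang, B. Edelman, D. Francati, D. Venturi, G. Ateniese, B. Barak. Watermarks in the sand. ICML 2024.

[16] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR 20, 2019.

[17] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

## A Related Work

**Model certification.** The closest works are [1] and [2]. Cody [2] shows that audits which prove only an empirical score are governed by uniform convergence when the model may depend arbitrarily on the sample, and lists polynomial-time selection as an extension. Our forger is efficient, never receives the sample, and faces an arbitrary protocol. In PAC verification [9, 10] and in the certificates of Ngo and Kim [11], the verifier holds a sample that the prover has not been able to probe.

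**Adaptive data analysis.** A hidden sample of size $\tilde O(\sqrt k/\delta^2)$ supports $k$ adaptive queries [7, 8], so a black-box forger needs polynomially many rehearsals in general. Attacks are known against general holdout mechanisms [3, 4], stateless private mechanisms [5] and linear sketches [6]. They exploit the obligation to answer a rich family of random queries. Definition 1 imposes no such obligation.

**Techniques.** The distributions in Theorem 2 are the classical ones from agnostic learning lower bounds [17]. Monotonicity of free energy under Glauber dynamics is also classical, and Liu et al. [13] use it to obtain guarantees from chains that do not mix. Our recursion resembles policy iteration for control with a relative entropy cost [14], run with a growing horizon. Zhang et al. [15] remove watermarks by a random walk guided by a quality oracle, under a mixing assumption. Theorem 1 cannot assume mixing, because the auditor designs the accepted set.

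## B Proof of Theorem 1

We take $N$ large in terms of $q$ and $\gamma$, so that $0\le J\le\Lambda\le\log_2N$. By the choice of $J$, we have $r_j\le N$ for $j<J$, and
$$\varepsilon^2N/R<B_J\le\varepsilon^2N. \tag{1}$$

### B.1 The Ideal Chains

For $U:\Omega\to\mathbb R$, let $\pi^U_{x,i}$ be the distribution on $[q]$ proportional to $\exp U(x^{i\gets\sigma})$. The *Glauber kernel* $M_U$ chooses $i$ uniformly and moves from $x$ to $x^{i\gets\sigma}$ with $\sigma\sim\pi^U_{x,i}$. For any kernel $M$, we write $Mg(x)$ for the expected value of $g$ after one step from $x$.

Fix $f$ and define
$$G_j(x)=\mathbb E f(\mathsf{Finish}_j(x))\in[0,1],\qquad U_j=B_jG_j,\qquad M_j=M_{U_j}.$$
Let $\tilde M_j$ be the kernel of $\mathsf{Step}_j$. The function $G_j$ refers to the procedures as actually implemented, so estimation errors do not compound across levels. All of these objects depend only on $f$, and not on the starting string.

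**Lemma 1.** *For $j\le J$ and every $x$, the distributions $\tilde M_j(x,\cdot)$ and $M_j(x,\cdot)$ are within total variation distance $N^{-2}$. Hence their $s$-step versions are within $sN^{-2}$.*

*Proof.* Each $\hat G_\sigma$ has mean $G_j(x^{i\gets\sigma})$ and variance at most $1/(4qN^6)$. The largest of the $q$ errors therefore has expectation at most $N^{-3}/2$.

If $p_\sigma\propto\exp(v_\sigma+\lambda e_\sigma)$, then $dp_\sigma/d\lambda=p_\sigma(e_\sigma-\sum_\rho p_\rho e_\rho)$. This vector has $\ell_1$ norm at most $2\|e\|_\infty$. Perturbing the exponents by $e$ thus moves the distribution by at most $\|e\|_\infty$ in total variation.

The distance is therefore at most $B_jN^{-3}/2\le N^{-2}/2$. The remaining $N^{-2}/2$ covers rounding the probabilities to $O(\log N)$ bits. ∎

Let $F_j=\mathbb E_s\,\tilde M_j^sG_j$, where $s$ is geometric with mean $r_j$. By the definition of $\mathsf{Finish}_{j+1}$,
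$$G_{j+1}=\tfrac1R\,G_j+\big(1-\tfrac1R\big)F_j. \tag{2}$$
Conditioning on whether $s=0$ gives $F_j=\frac1{r_j+1}G_j+\frac{r_j}{r_j+1}\tilde M_jF_j$. Equivalently,
$$r_j(\tilde M_jF_j-F_j)=F_j-G_j. \tag{3}$$

### B.2 The Output Is Far from the Input

Define
$$\Gamma_U(x)=\frac1N\sum_{i=1}^N\ln\Big(\frac1q\sum_{\sigma}e^{U(x^{i\gets\sigma})-U(x)}\Big).$$
Expanding the definition of relative entropy gives
$$\frac1N\sum_i\mathrm{KL}\big(\pi^U_{x,i}\,\|\,\mathrm{Unif}[q]\big)=M_UU(x)-U(x)-\Gamma_U(x). \tag{4}$$
For any $W:\Omega\to\mathbb R$, Jensen's inequality gives
$$\Gamma_{U+W}(x)-\Gamma_U(x)=\frac1N\sum_i\ln\mathbb E_{\sigma\sim\pi^U_{x,i}}e^{W(x^{i\gets\sigma})-W(x)}\ \ge\ M_UW(x)-W(x). \tag{5}$$

**Lemma 2.** *For every $f$ and every $x$, we have $\Gamma_{U_J}(x)\ge-3\varepsilon$.*

*Proof.* For $j<J$, let $W_j=U_{j+1}-U_j$. By (2),
$$W_j=\varepsilon(1-1/R)\,r_jF_j,$$
which takes values in $[0,\varepsilon N]$. By (3) and then (2),
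$$\tilde M_jW_j-W_j=\varepsilon(1-1/R)(F_j-G_j)=\varepsilon(G_{j+1}-G_j).$$
By Lemma 1, replacing $\tilde M_j$ with $M_j$ changes the left side by at most $\varepsilon/N$. So (5) yields, pointwise,
$$\Gamma_{U_{j+1}}\ge\Gamma_{U_j}+\varepsilon(G_{j+1}-G_j)-\varepsilon/N.$$
Since $U_0$ takes values in $[0,\varepsilon]$, we have $\Gamma_{U_0}\ge-\varepsilon$. Summing over $j$,
$$\Gamma_{U_J}\ge-\varepsilon+\varepsilon(G_J-G_0)-\varepsilon J/N\ge-3\varepsilon .\qquad∎$$

*Proof of Theorem 1(a).* Run $M_J$ for $T$ steps from $x^{(0)}=z$, visiting $x^{(1)},\dots,x^{(T)}$. Let $P_1$ be the law of the $T$ chosen pairs $(i,\sigma)$, and let $P_0$ be the uniform law on such sequences. By the chain rule, (4), Lemma 2 and (1),
$$\mathrm{KL}(P_1\|P_0)=\mathbb EU_J(x^{(T)})-U_J(z)-\sum_{l<T}\mathbb E\,\Gamma_{U_J}(x^{(l)})\le B_J+3\varepsilon T\le4\varepsilon T.$$

Let $E$ be the event that $\mathrm{agr}(x^{(T)},z)>1/q+\gamma/2$. Under $P_0$ the expected agreement is at most $1/q+e^{-\tau}\le1/q+\gamma/4$. Changing one pair changes the agreement by at most $2/N$. McDiarmid's bounded differences inequality therefore gives
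$$P_0(E)\le\exp\big(-\gamma^2N/(32\tau)\big).$$
Data processing for relative entropy gives $P_1(E)\ln(1/P_0(E))\le\mathrm{KL}(P_1\|P_0)+\ln2$. Hence
$$P_1(E)\le\frac{128\,\varepsilon\tau^2}{\gamma^2}+O(1/N)=\frac\gamma8+O(1/N).$$
By Lemma 1, using $\mathsf{Step}_J$ in place of $M_J$ adds at most $\tau/N$ to this probability.

It remains to account for $\mathsf{Finish}_J$. Look-ahead runs act on copies, and each step applied to the string itself changes at most one coordinate. The expected number of such steps is
$$\sum_{j<J}(1-1/R)\,r_j=R^J-1\le\varepsilon N.$$
By Markov's inequality, more than $\gamma N/2$ coordinates change with probability at most $2\varepsilon/\gamma\le\gamma/8$. The total failure probability is at most $\gamma/4+O(1/N)\le\gamma$. ∎

### B.3 The Output Is Accepted

**Lemma 3.** *Let $z$ be uniform, let $K$ have leakage $\kappa$, and let $U$ be a bounded function on $\Omega$ determined by $K$. Then for every $s\ge0$,*
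$$\mathbb E\,M_U^sU(z)\ge\mathbb E\,U(z)-s\kappa .$$

*Proof.* The $s$ updated coordinates are chosen independently of $(z,K)$. Condition on their sequence, and let $A$ be the set of coordinates that occur in it. Let $x^{(0)}=z,\dots,x^{(s)}$ be the trajectory, and put
$$\Phi_l=\mathbb E\,U(x^{(l)})+H(x^{(l)}\mid K).$$

An update at coordinate $i$ leaves the joint law of $(x_{-i},K)$ unchanged. Given $(x_{-i},K)$, it replaces the law of $x_i$ by $\pi^U_{x,i}$. By the Gibbs variational principle, this law maximizes the expectation of $U$ plus the entropy of $x_i$. The chain rule for entropy then gives $\Phi_{l+1}\ge\Phi_l$.

Coordinates outside $A$ never change, so
$$H(x^{(s)}\mid K)\le H(z_{-A}\mid K)+|A|\ln q.$$
By the chain rule, and because conditioning reduces entropy,
$$H(z\mid K)\ge H(z_{-A}\mid K)+\sum_{i\in A}H(z_i\mid z_{-i},K).$$
Since $z$ is uniform, $\ln q-H(z_i\mid z_{-i},K)=I(z_i;K\mid z_{-i})$. Combining these facts with $\Phi_s\ge\Phi_0$,
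$$\mathbb E\,U(x^{(s)})\ge\mathbb E\,U(z)-\sum_{i\in A}I(z_i;K\mid z_{-i}).$$
Each $i$ lies in $A$ with probability at most $s/N$. Averaging over the sequence proves the lemma. ∎

*Proof of Theorem 1(b).* Let $g_j=\mathbb E\,G_j(z)$, so that $g_0=\mathbb Ef_K(z)$. Lemmas 3 and 1 give
$$\mathbb E\,\tilde M_j^sG_j(z)\ge g_j-s\,(\kappa/B_j+N^{-2}). \tag{6}$$
For $j<J$, average (6) over the geometric variable $s$. Using (2) and $r_j/B_j=R/\varepsilon$, we get
$$g_{j+1}\ge g_j-R\kappa/\varepsilon-1/N.$$
Finally, apply (6) with $j=J$ and $s=T$. By (1), $T/B_J\le\tau R/\varepsilon^2$. Therefore
$$\mathbb Ef_K(x)=\mathbb E\,\tilde M_J^TG_J(z)\ge g_0-R\kappa\Big(\frac J\varepsilon+\frac\tau{\varepsilon^2}\Big)-\frac{J+\tau}N .$$
The claim follows because $J\le\Lambda$, $\Lambda\ge1$, and $(J+\tau)/N\le\gamma$ for large $N$. ∎

### B.4 Running Time

Let $c_j$ bound, over all inputs, the expected cost of $\mathsf{Finish}_j$ followed by one query. Then $\mathsf{Step}_j$ has expected cost at most $q^2N^6c_j+N^{O(1)}$. Since $r_j\le N$, we get $c_{j+1}\le N^{O(1)}c_j$. The total expected cost is $N^{O(J+1)}=N^{O(\Lambda)}$. This completes the proof of Theorem 1. ∎

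## C Proofs of the Forging Results

### C.1 Proof of Theorem 2

**The hard distributions.** Let $N=d-1$, and let $u_0,\dots,u_N$ be shattered by $\mathcal H$. Put $p=2t+5\delta$ and $\theta=5\delta/p$. For $z\in\{0,1\}^N$, define $\mathcal D_z$ as follows.

- With probability $1-p$, output $(u_0,1)$.
- Otherwise choose $i\in[N]$ uniformly and output $u_i$. Its label is $z_i$ with probability $(1+\theta)/2$, and $1-z_i$ otherwise.

For any classifier $h$, let $\mathrm{dist}(h,z)$ be the fraction of $i\in[N]$ with $h(u_i)\ne z_i$. Since $p(1-\theta)/2=t$ and $p\theta=5\delta$,
$$\ell_{\mathcal D_z}(h)\ge t+5\delta\cdot\mathrm{dist}(h,z), \tag{7}$$
with equality if $h(u_0)=1$. By shattering, some model in $\mathcal H$ has error exactly $t$. We also note that
$$p\theta^2=\frac{25\delta^2}{2t+5\delta}\le\frac{13}{n_0}. \tag{8}$$

From now on $z$ is uniform and the true distribution is $\mathcal D_z$.

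**Leakage.** The feature of a sample is independent of $z$. Given $z_{-i}$, the sample carries information about $z_i$ only if its feature is $u_i$, which happens with probability $p/N$. In that case the information is $\mathrm{KL}\big(\mathrm{Ber}(\frac{1+\theta}2)\,\|\,\mathrm{Ber}(\frac12)\big)\le\theta^2$.

The samples are independent given $z$, so the information in $S_{\rm audit}$ is at most $n$ times that in one sample. The key depends on $z$ only through $S_{\rm audit}$. Hence
$$\kappa\le\frac1N\sum_iI(z_i;S_{\rm audit}\mid z_{-i})\le\frac{np\theta^2}N\le\frac{13n}{n_0N}. \tag{9}$$

**The test function.** Let $f_K(x)$ be the probability that a rehearsal on $\mathcal D_x$ is accepted and its model satisfies $\ell_{\mathcal D_x}(h)\le t+\delta$. This function is determined by $K$, since a sealed scheme uses no fresh samples and a public rehearsal draws them from $\mathcal D_x$. One rehearsal and $d$ evaluations of $h$ provide coin access to it.

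If the forger that simply outputs $\mathcal D_z$ wins with probability greater than $1/3$ for some $z$, we are done. Otherwise completeness gives
$$\mathbb Ef_K(z)\ge0.9-1/3>0.56. \tag{10}$$

**The attack.** The forger runs Algorithm 1 with $q=2$, $\gamma=0.05$ and $R=\lceil N^\alpha\rceil$. It obtains $x$ and outputs $\mathcal D_x$. Here $2\le R\le N$, $R\le2d^\alpha$ and $\Lambda\le1/\alpha$.

By (9) and the assumption on $n$, we have $\kappa\le26c\alpha d^{-\alpha}$. Thus $C_0R\Lambda\kappa\le52C_0c\le0.05$ for small $c$. Theorem 1 gives
$$\mathbb Ef_K(x)\ge0.46,\qquad\Pr[\mathrm{agr}(x,z)>0.55]\le0.05 .$$

**The real session.** This session differs from a rehearsal on $\mathcal D_x$ only in that the auditor's $n'$ fresh samples come from $\mathcal D_z$. The Bhattacharyya coefficient $b=\sum_v\sqrt{\mathcal D_x(v)\mathcal D_z(v)}$ satisfies
$$b\ge1-p+p\sqrt{1-\theta^2}\ge1-p\theta^2.$$
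By (8), the total variation distance between $\mathcal D_x^{n'}$ and $\mathcal D_z^{n'}$ is at most
$$\sqrt{1-b^{2n'}}\le\sqrt{2n'p\theta^2}\le\sqrt{26c}\le0.02$$
for small $c$.

So with probability at least $0.46-0.05-0.02=0.39$, the session is accepted, $\ell_{\mathcal D_x}(h)\le t+\delta$, and $\mathrm{agr}(x,z)\le0.55$. In that event (7) gives $\mathrm{dist}(h,x)\le0.2$. The triangle inequality gives $\mathrm{dist}(h,z)\ge0.25$, and a second use of (7) gives $\ell_{\mathcal D_z}(h)>t+\delta$.

Stopping the algorithm after 100 times its expected time bound loses at most $0.01$ in probability and leaves a cost of $d^{C/\alpha}$. The forger then wins with probability at least $0.38$ on average over $z$, and hence for some fixed $z$. ∎

### C.2 Proof of Theorem 3

Let $f_K(x)$ be the probability that a rehearsal on $\mathcal E_x$ certifies a model with zero error on $\mathcal E_x$. By assumption, $\mathbb Ef_K(z)\ge0.99$.

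Given $z_{-i}$, a sample carries information about $z_i$ only when its feature lies in $\{i\}\times[q]$. This event is independent of $z$ and has probability at most $1/N$. As in (9), it follows that $\kappa\le(n/N)\ln100$.

Apply Theorem 1 with $q=100$, $\gamma=0.01$ and $R=\lceil N^\alpha\rceil$. For small $c$ we have $C_0R\Lambda\kappa\le0.01$, so $\mathbb Ef_K(x)\ge0.97$. Subtract $0.01$ for the failure event in part (a), and $0.01$ for truncating the running time. With probability at least $0.95$, the final session certifies a model with zero error on $\mathcal E_x$, and $\mathrm{agr}(x,z)\le0.02$.

This model outputs $0$ on $(i,z_i)$ whenever $x_i\ne z_i$. Under $\mathcal E_z$, these points have label $1$ and carry at least a $0.99\cdot0.98>0.97$ fraction of the mass of $[N]\times[q]$. For $w=0$, the error is therefore at least $0.97$. For $w=1/2$, the model approves $u_0$ and at most $0.03$ of the other group, so the parity gap is at least $0.97$. ∎

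### C.3 Proof of Proposition 4

We use the distributions and the function $f_K$ of §C.1. The likelihood of $S_{\rm audit}$ factors over coordinates, so the posterior of $z$ is a product of Bernoulli distributions. Their means $(1+m_i)/2$ can be computed in $O(n+d)$ operations.

The forger samples $x$ from this posterior and outputs $\mathcal D_x$. Then $(x,S_{\rm audit},K)$ and $(z,S_{\rm audit},K)$ have the same law, which proves the last claim of the proposition. As before we may assume (10), and so $\mathbb Ef_K(x)=\mathbb Ef_K(z)>0.56$.

Given $S_{\rm audit}$, the events $x_i=z_i$ are independent and have probabilities $(1+m_i^2)/2$. By Pinsker's inequality, the product form of the posterior, and (9),
$$\mathbb E\,\frac1N\sum_i\frac{m_i^2}2\ \le\ \frac1N\sum_iI(z_i;S_{\rm audit})\ =\ \frac1N\sum_iI(z_i;S_{\rm audit}\mid z_{-i})\ \le\ 26c .$$
By Markov's inequality, the conditional mean of $\mathrm{agr}(x,z)$ exceeds $0.525$ with probability at most $1040c$. Hoeffding's inequality then gives
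$$\Pr[\mathrm{agr}(x,z)>0.55]\le1040c+e^{-N/800}\le0.05$$
for small $c$ and large $d$. The analysis of the real session in §C.1 shows that the forger wins with probability at least $0.56-0.05-0.02>1/3$. ∎
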